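\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Zb}{Z_{\rm bal}}

\begin{document}

\title{A short proof of the high-$q$ asymptotics of the coloring threshold of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the $q$-colorability of Erd\H{o}s--R\'enyi and random regular graphs of fixed connectivity $c$. Using the cavity method, Krz\c{a}ka{\l}a, Pagnani and Weigt located the threshold at $2q\ln q-\ln q-1+o(1)$ as $q\to\infty$. We prove this formula for both ensembles, with an error of at most $q^{-1/6}$ for all sufficiently large $q$. The proof consists of the first two moments of a weighted count of colorings, followed by a deletion argument. We do not address the conjectured exactness of the cavity threshold at fixed $q$.
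\end{abstract}

\maketitle

\section{Introduction}

A graph is $q$-colorable if its vertices can be given colors from $[q]=\{1,\dots,q\}$ so that adjacent vertices differ. A large random graph is colorable when its average degree, or connectivity, $c$ is small, and uncolorable when $c$ is large. Locating this COL/UNCOL transition is a basic problem of random graph theory. In statistical physics it is the zero-temperature problem for the diluted Potts antiferromagnet.

Krz\c{a}ka{\l}a, Pagnani and Weigt \cite{KPW} studied the transition with the non-rigorous cavity method, using one step of replica symmetry breaking (1RSB). For Erd\H{o}s--R\'enyi and regular graphs alike they obtained the threshold $c^*+o(1)$ as $q\to\infty$, where
\begin{equation}
c^*=2q\ln q-\ln q-1 .
\end{equation}

The upper bound $c^*+o(1)$, which \cite{KPW} attributes to {\L}uczak, was proved by Coja-Oghlan \cite{CO} by counting covers. It also follows from the interpolation method \cite{ACG}. From below, Achlioptas and Naor \cite{AN} reached $2(q-1)\ln(q-1)$ with the second moment method, and Coja-Oghlan and Vilenchik \cite{COV} improved this to $2q\ln q-\ln q-2\ln2-o(1)$. The bounds of \cite{CO,COV} were carried over to regular graphs in \cite{CEH}. The remaining gap of $2\ln2-1$ begins at the condensation transition \cite{BCHRV}, beyond which the number of colorings is typically exponentially smaller than its mean. Recently Panchenko \cite{PaPotts} expressed the free energy of the Potts antiferromagnet on Erd\H{o}s--R\'enyi graphs as a variational problem over any number of levels of symmetry breaking. To our knowledge, however, the gap has not been closed. Here we close it.

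\begin{theorem}
There is a $q_0$ such that the following holds for every fixed $q\ge q_0$ and $c>0$. Let $G$ be the Erd\H{o}s--R\'enyi graph ${\cal G}(N,c/(N-1))$ or, for integer $c$ and even $cN$, the uniformly random $c$-regular graph on $N$ vertices. Then
\begin{equation}
\lim_{N\to\infty}\PP(G\text{ is $q$-colorable})=
\begin{cases}1&\text{if } c\le c^*-q^{-1/6},\\ 0&\text{if } c\ge c^*+q^{-1/6}.\end{cases}
\end{equation}
\end{theorem}

This is the asymptotic formula of \cite{KPW}, proved for the graphs themselves without any cavity hypothesis. That paper also conjectures, on the basis of a stability analysis, that the 1RSB threshold is exact for each fixed $q$. We neither use that analysis nor prove that conjecture.

The proof needs fewer tools than the proofs of the weaker bounds in \cite{CO,COV,CEH}. It involves no covers, cores or cluster-size truncation, no Laplace method, and no sharp threshold theorem. Both ensembles are treated at once.

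Several ideas come from earlier work. We weight a coloring by the inverse of the number of colors available at each vertex. Dani, Moore and Olson \cite{DMO} used this weight in a first moment bound for permuted colorings. Coja-Oghlan and Panagiotou \cite{COP} passed condensation in random NAE-SAT by fixing the degrees and counting solutions with unusually few free variables. Overlap matrices are analyzed row by row in \cite{AN}, and are sorted by their number of large entries in \cite{COV}. Combining a weak second moment bound with concentration goes back to Frieze \cite{Fr}. Our last step follows the deletion argument developed for random $k$-SAT by Carenini \cite{Car} and OpenAI \cite{OAI}, as presented by Panchenko \cite{PaSAT}. What we add is the second moment of the weighted count, and a deletion argument that works for colorings with prescribed degrees.

Section~\ref{sec:model} defines the weighted count and computes its first moment. Section~\ref{sec:second} divides the second moment into two parts, which are bounded in Secs.~\ref{sec:distant} and~\ref{sec:close}. Section~\ref{sec:delete} turns the result into a statement that holds with high probability, and Sec.~\ref{sec:threshold} deduces the theorem. Section~\ref{sec:concl} concludes. One single-vertex estimate is left to the Appendix.

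\section{The model and its weighted partition function}
\label{sec:model}

Throughout, $q$ is sufficiently large. Except in Sec.~\ref{sec:delete}, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ and are uniform in all other parameters. We write $A\lesssim B$ if $A\le e^{C\ln^2N}B$ with $C$ independent of $N$, and ``w.h.p.'' means with probability tending to one as $N\to\infty$. Entropy and relative entropy are denoted by $H$ and $D(\cdot\|\cdot)$, and $u$ is the uniform distribution on the set at hand. We recall the Gibbs inequality: if $\nu$ is supported on $\Omega$, then
\begin{equation}\label{gibbs}
-D(\nu\|\pi)+\sum_z\nu(z)h(z)\le\ln\sum_{z\in\Omega}\pi(z)e^{h(z)} .
\end{equation}

\subsection{Random graphs with given degrees}

Let $d_1,\dots,d_N$ be degrees with $\sum_vd_v=2M=cN$. In the \emph{configuration model}, vertex $v$ carries $d_v$ half-edges, and the half-edges are joined by a uniformly random perfect matching. We quote four standard results.
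\begin{itemize}
\item[(F1)] Conditioned on being simple, the configuration model is uniform among the graphs with the given degrees. If $M\to\infty$ and $M^{-1}\sum_vd_v^2$ is bounded, the probability of being simple stays bounded away from zero \cite{Ja}.
\item[(F2)] If a function $X$ of the matching changes by at most $b$ when two pairs exchange partners, then $\PP(|X-\E X|\ge x)\le2e^{-x^2/(2Mb^2)}$ (Theorem 2.19 of \cite{Wo}).
\item[(F3)] If each of the $j$ projections of a set of $j$-tuples obtained by omitting one coordinate has at most $b$ elements, then the set has at most $b^{j/(j-1)}$ elements \cite{LW}.
\item[(F4)] For random regular graphs and fixed $c\ge3$, a decreasing property that holds w.h.p.\ at degree $c+2$ does so at degree $c$, and an increasing property that holds w.h.p.\ at degree $c$ does so at degree $c+2$ (by contiguity, see Sec.~9.5 of \cite{JLR} and Sec.~4.3 of \cite{Wo}).
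\end{itemize}
The last one is needed only for regular graphs with $|c-c^*|>2$.

For use in Sec.~\ref{sec:delete} we allow a few vertices to be \emph{marked}. A \emph{solution} is a proper $q$-coloring in which, for each marked vertex, all neighbors of that vertex have the same color. Given an integer $\Delta$, we call a degree sequence with marks \emph{admissible} if
\begin{equation}\label{adm}
|c-c^*|\le4,\qquad \frac1N\sum_v e^{|d_v-c^*|/\sqrt{c^*}}\le5,
\end{equation}
and at most $\mu N$ vertices are marked, all with degrees between $1$ and $\Delta$. Here $\mu=\mu(q,\Delta)>0$ is a sufficiently small constant. Until the end of Sec.~\ref{sec:close} we work in the configuration model of an admissible sequence.

A vertex is \emph{typical} if it is unmarked and $|d_v-c^*|\le q^{2/3}$. By (\ref{adm}), at most $q^{-3}N$ vertices are not typical, and all degrees are at most a constant times $\ln N$.

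\subsection{Weights and complexity}

Let $v$ have color $a$, and let $x\in([q]\setminus\{a\})^{d_v}$ list the colors of its neighbors. Let $L(x)\ge1$ be the number of colors of $[q]$ absent from $x$. Define
\begin{equation}
w_v(x)=\begin{cases}1/L(x)&\text{if $v$ is typical},\\
{\bf 1}\{\text{all entries of $x$ are equal}\}&\text{if $v$ is marked},\\
1&\text{otherwise},\end{cases}
\qquad\qquad Z=\sum_{\sigma\ \rm proper}\ \prod_vw_v .
\end{equation}
If $Z>0$ there is a solution. The converse holds in a strong form, which is the isoperimetric inequality of \cite{DMO}.

\begin{lemma}\label{lem:one}
If no vertex is marked and the graph is $q$-colorable, then $Z\ge1$.
\end{lemma}
\begin{proof}
Give each pair (vertex, color) an independent price, uniform on $[0,1]$. In the proper coloring of least total price, each vertex has the cheapest of the $L$ colors available to it. A fixed proper coloring has this property with probability $\prod_v1/L\le\prod_vw_v$. These probabilities therefore sum to at least one.
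\end{proof}

Write $\E_p$ for the average over $x$ with independent entries of law $p$, and put $f_v=\E_uw_v$. For typical $v$,
\[
\E_u(L-1)=(q-1)\Big(1-\frac1{q-1}\Big)^{d_v}=\frac1q+O(q^{-4/3}),\qquad
\E_u(L-1)(L-2)\le[\E_u(L-1)]^2 .
\]
Thus $L=2$ with probability $1/q+O(q^{-4/3})$ and $L>2$ with probability $O(q^{-2})$, so
\begin{equation}\label{fg}
f_v=1-\frac1{2q}+O(q^{-4/3}),\qquad \E_uw_v^2=1-\frac3{4q}+O(q^{-4/3}).
\end{equation}
Marked vertices have $f_v\ge q^{-\Delta}$, and $-(q-\frac12)\ln(1-1/q)=1+O(q^{-2})$. For small $\mu$ it follows that
\begin{equation}\label{Sigma}
\Sigma:=\ln q+\frac c2\ln\Big(1-\frac1q\Big)+\frac1N\sum_v\ln f_v=\frac{c^*-c}{2q}+O(q^{-4/3}).
\end{equation}

For an unmarked regular graph, $q(1-1/q)^cf_v$ is the probability that $c$ uniform colors do not exhaust $[q]$. By inclusion--exclusion, $\Sigma$ is then exactly the 1RSB complexity of \cite{KPW} evaluated at the survey $\eta=1/q$. We do not use this identity, but it explains the choice of weight.

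\begin{lemma}\label{lem:schur}
For typical $v$, any law $p$ on $[q]\setminus\{a\}$ and $k=1,2$, we have $\E_pw_v^k\le\E_uw_v^k$.
\end{lemma}
\begin{proof}
Fix two colors, and condition on the positions and values of all entries of $x$ with other colors. If $j\ge1$ positions remain and the two colors have conditional probabilities $z$ and $1-z$, both occur with probability $1-z^j-(1-z)^j$. This is largest at $z=1/2$. So averaging two entries of $p$ does not decrease $\E_pw_v^k$, and a maximizer of least Euclidean norm is uniform.
\end{proof}

\subsection{The first moment}

One counting formula serves for both moments. Give each vertex a \emph{state} $\xi_v$, which is a color for the first moment and a pair of colors for the second. A \emph{labeling} assigns a state to each half-edge. The matching \emph{realizes} it if the label of every half-edge is the state of the vertex at the other end. The \emph{profile} $\nu(s,t)$ is the fraction of half-edges that sit at a vertex of state $s$ and have label $t$.

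Only symmetric profiles supported on the set $\Omega$ of pairs $(s,t)$ differing in every coordinate correspond to proper colorings. A labeling with such a profile is realized with probability
\begin{equation}\label{realize}
\frac{\prod_{\{s,t\}}(2M\nu(s,t))!}{(2M-1)!!},
\end{equation}
which by Stirling's formula is $e^{-MH(\nu)}$ up to a factor polynomial in $N$. There are polynomially many profiles.

Let $\rho$ be the marginal of $\nu$, and let $p_s=\nu(s,\cdot)/\rho(s)$. If the labels at each vertex $v$ are drawn independently from $p_{\xi_v}$, every labeling of profile $\nu$ has probability $e^{-2M[H(\nu)-H(\rho)]}$. Also $2H(\rho)-H(\nu)=D(\nu\|\rho\otimes\rho)$. Hence, for nonnegative functions $W_v$ of the labels at $v$,
\begin{equation}\label{master}
\sum_{\text{labelings of profile }\nu}\PP(\text{realized})\prod_vW_v\ \lesssim\ e^{-MD(\nu\|\rho\otimes\rho)}\prod_v\E_{p_{\xi_v}}W_v .
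\end{equation}

A \emph{class} consists of all vertices with a given degree and marking status. We call the sequence \emph{divisible} if all class sizes are multiples of $q(q-1)$. A coloring is then \emph{balanced} if it uses all colors equally often on each class. Let $\Zb$ be the part of $Z$ that comes from balanced colorings.

\begin{proposition}\label{prop:first}
(a) If no vertex is marked, $\E Z\lesssim e^{N\Sigma}$. (b) If the sequence is divisible, $\E\Zb\gtrsim e^{N\Sigma}$.
\end{proposition}
\begin{proof}
(a) By (\ref{gibbs}), $-D(\nu\|\rho\otimes\rho)\le\ln(1-\sum_a\rho(a)^2)\le\ln(1-1/q)$. Insert this and Lemma~\ref{lem:schur} in (\ref{master}), and sum over the $q^N$ colorings and all profiles.

(b) The number of classes is at most a constant times $\ln N$, so there are $\gtrsim q^N$ balanced colorings. Fix one. Independently at each $v$, choose the labels $x\in([q]\setminus\{\sigma_v\})^{d_v}$ with probability proportional to $w_v(x)$. The overall normalizing constant is $(q-1)^{2M}\prod_vf_v$.

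Divide the vertices of color $a$ into $q-1$ groups with the same composition by classes. The vectors that count the labels in these groups are independent and identically distributed. They take polynomially many values, and their law is invariant under permutations of the $q-1$ labels. So with probability $\gtrsim1$ they are the $q-1$ cyclic shifts of one most likely vector. If this happens for every $a$, the profile is uniform on $\Omega$. By (\ref{realize}),
\[
\E\Zb\gtrsim q^N(q-1)^{2M}[q(q-1)]^{-M}\prod_vf_v=e^{N\Sigma}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:one} and part (a) already give uncolorability when $\Sigma$ is negative and bounded away from zero. The rest of the work concerns positive $\Sigma$.

\section{The second moment: Two types of pairs}
\label{sec:second}

\begin{proposition}\label{prop:second}
For an admissible and divisible sequence with $c\le c^*-q^{-1/6}/3$, we have $\E\Zb^2\lesssim e^{2N\Sigma}$. Consequently a solution exists with probability $\gtrsim1$.
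\end{proposition}

The consequence follows from Proposition~\ref{prop:first}(b) and the Cauchy--Schwarz inequality. To bound the second moment, apply (\ref{master}) with states $(\sigma_v,\tau_v)$. Put $F_v(p)=\E_p[w_v(x)w_v(y)]$, where the pairs $(x_i,y_i)$ are independent with law $p$. It suffices to show, for each profile $\nu$, that
\begin{equation}\label{T}
T(\nu):=e^{-MD(\nu\|\rho\otimes\rho)}\sum_{\sigma,\tau}\prod_vF_v(p_{(\sigma_v,\tau_v)})\le e^{2N\Sigma}.
\end{equation}
The sum runs over the balanced pairs in which the vertices of state $(a,b)$ carry a fraction $\rho(a,b)$ of the half-edges, for all $a,b$.

The matrix $P=q\rho$ is doubly stochastic. With $\phi(y)=y\ln y-y+1\ge0$, we associate with its row $P_a$ the numbers
\begin{equation}
D_a=D(P_a\|u)=\frac1q\sum_b\phi(qP_{ab}),\qquad
\chi_a=\|P_a\|_2^2-\frac1q,\qquad \epsilon_a=1-\max_bP_{ab}.
\end{equation}

\subsection{Counting pairs}

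The matrix $P$ counts half-edges rather than vertices, but this changes the entropy very little.

\begin{lemma}\label{lem:count}
Let $\sigma$ be balanced and $V_a=\sigma^{-1}(a)$. The number of maps $\tau:V_a\to[q]$ that produce the row $P_a$ is at most $\exp\{\frac Nq[\ln q-(1-q^{-1/2})D_a]\}$.
\end{lemma}
\begin{proof}
Put $\lambda_v=d_v/c$ and $\zeta_v=\lambda_v(\lambda_v-1)_+q^{\lambda_v-1}$. For $0\le y\le q$, with $0^0=1$,
\[
y^{\lambda_v}\le1+\lambda_v(y-1)+\zeta_v\phi(y).
\]
Indeed, both sides agree to first order at $y=1$, and the right side has the larger second derivative. Hence $\sum_b(qP_{ab})^{\lambda_v}\le qe^{\zeta_vD_a}$. Each map being counted satisfies $\prod_{v\in V_a}(qP_{a\tau_v})^{\lambda_v}=e^{ND_a/q}$. Summing this product over all maps bounds the count by $\exp\{\frac Nq[\ln q-(1-\zeta)D_a]\}$, where $\zeta$ is the average of the $\zeta_v$.

If $z=(d_v-c)/\sqrt{c^*}>0$, then $\lambda_v-1\le2z/\sqrt{c^*}$ and $\lambda_vq^{\lambda_v-1}\le e^{z/2}$, so $\zeta_v\le2e^z/\sqrt{c^*}$. By (\ref{adm}), $\zeta\le20/\sqrt{c^*}\le q^{-1/2}$.
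\end{proof}

\subsection{Distant and close pairs}

Let $\theta=q^{-1/5}$. Call row $a$ \emph{sharp} if $\epsilon_a\le\theta$, and let $A$ be the set of sharp rows. Their largest entries lie in distinct columns. Permuting the colors of $\tau$ does not change $T$, so we may assume that $P_{aa}=1-\epsilon_a$ for $a\in A$. There are two cases.
\begin{itemize}
\item \emph{Distant pairs}: at least $2\theta q$ rows are not sharp. We compare these with independent colorings.
\item \emph{Close pairs}: fewer than $2\theta q$ rows are not sharp. These contribute little more than the first moment.
\end{itemize}
The next lemma replaces the usual optimization over doubly stochastic matrices.

\begin{lemma}\label{lem:rows}
If $a\notin A$, then $\chi_a\ln q\le(1-\theta/2)D_a$. For distant pairs, $\sum_a\chi_a\ln q\le(1-q^{-0.45})\sum_aD_a$.
\end{lemma}
\begin{proof}
The function $\phi(y)/(y-1)^2=\int_0^1\frac{(1-t)\,dt}{1+t(y-1)}$ is decreasing. If $\epsilon_a\ge0.1$, its value at $y=0.9q$ gives $D_a\ge(10/9-o(1))\chi_a\ln q$, which is more than we need. If $\epsilon_a\le0.1$, then $H(P_a)\le\epsilon_a\ln(eq/\epsilon_a)$ and
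\begin{equation}\label{norm}
1-\|P_a\|_2^2\ge2\epsilon_a-2\epsilon_a^2\ge1.8\,\epsilon_a .
\end{equation}
Therefore $D_a-\chi_a\ln q\ge\epsilon_a\ln(\epsilon_aq^{0.8}/e)$. For $\epsilon_a>\theta$ the right side is at least $\frac\theta2\ln q\ge\frac\theta2D_a$, which proves the first claim. It is always at least $-q^{-0.8}$. Sharp rows have $D_a\ge1$, so they satisfy $\chi_a\ln q\le(1+q^{-0.8})D_a$.

The entries $P_{ab}$ with $a\notin A$ and $b\in A$ sum to at most $\theta|A|$, because columns sum to one. For distant pairs there are at least $2\theta q|A|$ such entries, so the average of $qP_{ab}$ over them is at most $1/2$. By convexity of $\phi$,
\[
\sum_{a\notin A}D_a\ge2\theta|A|\,\phi(1/2)\ge\frac{\theta}{4\ln q}\sum_{a\in A}D_a .
\]
The rows outside $A$ thus carry at least a fraction $\theta/(5\ln q)$ of $\sum_aD_a$. Adding the bounds for all rows gives the factor $1+q^{-0.8}-\theta^2/(10\ln q)\le1-q^{-0.45}$.
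\end{proof}

\section{Study of distant pairs}
\label{sec:distant}

Here we show that the weights are a small perturbation. Let $\nu_0$ be uniform on $\Omega$, and put
\[
I=D(\rho\|u)=\frac1q\sum_aD_a,\qquad K=D(\nu\|\nu_0)=I+\sum_s\rho(s)D(p_s\|u),\qquad
J=D(\nu\|\rho\otimes\rho)+2\ln\Big(1-\frac1q\Big).
\]
Each $p_s$ is regarded as a law on the $(q-1)^2$ states compatible with $s$. Writing out the entropies gives $K=J+2I$. Moreover
\begin{equation}\label{proper}
(\rho\otimes\rho)(\Omega)=1-\frac2q+\frac1{q^2}\sum_a\|P_a\|_2^2=\Big(1-\frac1q\Big)^2\Big(1+\frac{\sum_a\chi_a}{(q-1)^2}\Big),
\end{equation}
so (\ref{gibbs}) yields $-J\le\sum_a\chi_a/(q-1)^2$. Note that $F_v(u)=f_v^2$. The following estimate is proved in the Appendix.

\begin{lemma}\label{lem:star}
For typical $v$ and every $p$, we have $F_v(p)\le f_v^2+q^{-1/2}D(p\|u)$.
\end{lemma}

A typical vertex of state $s$ therefore has $\ln(F_v(p_s)/f_v^2)\le3q^{-1/2}(d_v/c)D(p_s\|u)$. The sum over typical vertices is at most $3q^{-1/2}NK$.

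For a marked vertex, $F_v(p)=\sum_tp(t)^{d_v}$. As a function of $\nu$, the quantity $\ln(F_v(p_s)/f_v^2)$ is bounded above and is smooth near $\nu_0$. It vanishes at $\nu_0$, and by symmetry so does its derivative along probability vectors. By Pinsker's inequality it is at most $C(q,\Delta)K$. For small $\mu$ the marked vertices thus contribute at most $q^{-1/2}NK$. The remaining vertices have $F_v=f_v=1$.

Using Lemma~\ref{lem:count}, then $c\le2q\ln q$, and finally Lemma~\ref{lem:rows}, we obtain
\begin{align}
\frac1N\ln T(\nu)-2\Sigma&\le-(1-q^{-1/2})I-\frac c2J+4q^{-1/2}(J+2I)\nonumber\\
&\le-(1-9q^{-1/2})I+\frac{q\ln q}{(q-1)^2}\sum_a\chi_a\nonumber\\
&\le\Big[-1+9q^{-1/2}+\frac{q^2}{(q-1)^2}(1-q^{-0.45})\Big]I\le0 .
\end{align}
This proves (\ref{T}) for distant pairs.

\section{Study of close pairs}
\label{sec:close}

For close pairs the weights are decisive: a vertex that changes color normally has two available colors in both colorings, and so receives a factor of at most $1/4$.

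\subsection{Weights and edges}

Let $g$ be the maximum of $\E_uw_v^2$ over typical $v$. By Cauchy--Schwarz and Lemma~\ref{lem:schur}, $F_v(p)\le g$ for typical $v$ and all $p$. For other vertices $F_v\le1$.

Call a typical vertex \emph{flipped} if its state $s=(a,a')$ consists of two distinct colors of $A$. For such a state, call a label $(b,b')$ \emph{blocking} if $b=a'$ or $b'=a$, and let $\pi_s$ be the $p_s$-probability of the blocking labels. If a flipped vertex has no blocking label, then $a$ and $a'$ are absent from both $x$ and $y$. Hence
\[
F_v(p_s)\le\tfrac14+d_v\pi_s\le\tfrac14e^{4d_v\pi_s}.
\]
Let ${\cal B}\subset\Omega$ consist of all these states paired with their blocking labels. There are $2M\rho(s)$ half-edges in state $s$, so
\begin{equation}\label{closeweights}
\prod_vF_v\le g^{(1-q^{-3})N}\,(4g)^{-\#\rm flipped}\,e^{8M\nu({\cal B})}.
\end{equation}

An element of $\cal B$ consists, in one of two orders, of an off-diagonal cell in row $a$ and an off-diagonal cell in column $a$, for some $a\in A$. Thus $(\rho\otimes\rho)({\cal B})\le2\sum_{a\in A}\epsilon_a^2/q^2$. Define
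\[
R_a=1-\|P_a\|_2^2-2e^8\epsilon_a^2\,{\bf 1}\{a\in A\}.
\]
By (\ref{norm}), $R_a\ge(2-O(\theta))\epsilon_a$ for $a\in A$. In particular all $R_a$ are nonnegative. From (\ref{gibbs}), (\ref{proper}) and $c\ge2(q-1)\ln q$ we get
\begin{equation}\label{closeedges}
M\big[8\nu({\cal B})-D(\nu\|\rho\otimes\rho)\big]\le M\ln\Big(1-\frac1q-\frac1{q^2}\sum_aR_a\Big)
\le M\ln\Big(1-\frac1q\Big)-\frac{N\ln q}q\sum_aR_a .
\end{equation}

\subsection{Summing over the second coloring}

Fix a balanced $\sigma$; all choices give the same sum. Dropping the balance condition on $\tau$, we find from (\ref{closeweights}) and (\ref{closeedges}) that
\begin{equation}
T(\nu)\le q^N\Big(1-\frac1q\Big)^Mg^{(1-q^{-3})N}\prod_aB_a,\qquad
B_a=q^{-R_aN/q}\sum_{\tau}(4g)^{-\#\text{flipped in }V_a},
\end{equation}
where the last sum runs over the maps $\tau:V_a\to[q]$ that produce $P_a$.

If $a\notin A$, no vertex of $V_a$ is flipped. Lemmas~\ref{lem:count} and~\ref{lem:rows} give
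\[
\frac qN\ln B_a\le\chi_a\ln q-(1-q^{-1/2})D_a+\frac{\ln q}q\le\frac{\ln q}q .
\]

If $a\in A$, let $k$ be the number of typical vertices in $V_a$ with $\tau_v\ne a$. Counting half-edges gives $k\le(1+\theta)\epsilon_aN/q$, so $R_aN/q\ge(2-O(\theta))k$. We may therefore replace the prefactor in $B_a$ by a factor $q^{-2+O(\theta)}$ for each of these $k$ vertices, and then sum over all maps. A typical vertex can keep its color, be flipped in at most $q$ ways, or take one of at most $2\theta q$ colors outside $A$. Every other vertex has $q$ choices. Hence
\[
\frac qN\ln B_a\le\ln\Big[1+q^{-2+O(\theta)}\Big(\frac q{4g}+2\theta q\Big)\Big]+\frac{\ln q}{q^3}\le\frac1{4q}+O\Big(\frac{\theta\ln q}q\Big).
\]

Fewer than $2\theta q$ rows lie outside $A$. With (\ref{fg}) we conclude that
\begin{equation}
\frac1N\ln T(\nu)\le\ln q+\frac c2\ln\Big(1-\frac1q\Big)-\frac3{4q}+\frac1{4q}+O(q^{-6/5}\ln q)=\Sigma+O(q^{-6/5}\ln q).
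\end{equation}
By (\ref{Sigma}), $\Sigma\ge q^{-7/6}/7$, so the right side is at most $2\Sigma$. This completes the proof of Proposition~\ref{prop:second}.

\section{From few deleted vertices to none}
\label{sec:delete}

In this section $q$ is fixed and asymptotic notation refers to $N\to\infty$.

\begin{proposition}\label{prop:whp}
Let $G$ be the configuration model of an unmarked sequence with $c^*-3\le c\le c^*-q^{-1/6}/2$, for which the average in (\ref{adm}) is at most $4$. Then the probability that $G$ is loopless and not $q$-colorable tends to zero.
\end{proposition}

We add constraints to $G$ one at a time. Proposition~\ref{prop:second} will show that, even after a linear number of additions, deleting $N^{0.9}$ vertices leaves a graph with a solution. On the other hand, once one deletion is needed, the number of necessary deletions quickly grows beyond $N^{0.9}$.

\subsection{Splitting and merging}

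Fix a large $\Delta\ge2c^*$, then a small $\varepsilon>0$, and let $n=\lfloor\varepsilon N\rfloor$. Before drawing the matching, choose $2n\Delta$ typical vertices. \emph{Split} each of them into an unmarked leaf, with one half-edge, and a marked vertex with the other half-edges. Arrange half of these leaves in $n$ \emph{blocks} of size $\Delta$, and call the others \emph{spare}. For $0\le t\le n$, obtain $G_t$ by merging each of the first $t$ blocks into one marked vertex. All these graphs use the same matching as $G$.

Call a vertex \emph{removable} if it is unmarked, has degree at most $\Delta$ and has no marked neighbor. For a graph $G'$ with marks, let $X(G')$ be the least number of removable vertices whose deletion leaves a graph with a solution, or $\infty$ if this is impossible. An \emph{optimum} of $G'$ is such a smallest deletion set together with a solution of the rest. Put $X_t=X(G_t)$. Undoing a merger preserves removability, and it preserves solutions when the leaves inherit the color of the merged vertex. Therefore
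\[
X_0\le X_1\le\dots\le X_n .
\]

If $X_0=0$ and the split vertices induce a forest in $G$, then $G$ is $q$-colorable. Indeed, keep the colors of the unsplit vertices. They forbid at most two colors at each split vertex, so the forest can be colored greedily from its roots.

\subsection{Few deletions suffice}

\begin{lemma}\label{lem:few}
Let $\delta>0$. If $\Delta$ is large enough, and then $\varepsilon$ small enough, the following holds with probability at least $1-\delta-o(1)$: the split vertices induce a forest in $G$, and $X_n\le N^{0.9}$.
\end{lemma}
\begin{proof}
Discard fewer than $q(q-1)$ vertices from each class of $G_n$ to make its sequence divisible, and rematch uniformly the half-edges that lost their partners. The result is again a configuration model. For small $\varepsilon$ it satisfies the hypotheses of Proposition~\ref{prop:second}. The least number of \emph{arbitrary} vertices that must be deleted from it to leave a solution is thus zero with probability $e^{-O(\ln^2N)}$. This number changes by at most two when two pairs exchange partners, so by (F2) its mean is $O(\sqrt N\ln N)$. Including the $O(\ln N)$ discarded vertices, we obtain w.h.p.\ a set $S$ with $|S|\le N^{2/3}$ such that $G_n-S$ has a solution.

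It remains to replace $S$ by removable vertices. Let $U$ be the set of vertices of $G_n$ that are marked or have degree above $\Delta$. Let $Y$ consist of $U$ and its neighbors, so that all vertices outside $Y$ are removable. By (\ref{adm}), the degrees in $G_n$ satisfy
\[
\sum_vd_v^3\le\Lambda N,\qquad\sum_{v\in U}d_v^3\le\gamma N,
\]
where $\Lambda\ge1$ depends only on $q$, and $\gamma<1$ can be made arbitrarily small by the choice of $\Delta$ and $\varepsilon$.

Any $k$ prescribed pairs of half-edges are all matched with probability at most $1/[M(M-1)\cdots(M-k+1)]\le(e/M)^k\le N^{-k}$. Consider a cycle of length $\ell\ge1$ in $G_n[Y]$. Each of its vertices is of one of three kinds: it lies in $U$; it lies outside $U$ but next to $U$ along the cycle; or, failing both, it is joined to $U$ by an edge off the cycle. At least $\ell/3$ vertices are of the first or third kind. Choose the vertices and their half-edges, and for the third kind also the edge to $U$. There are at most $\gamma N$, $\Lambda N$ and $\Lambda\gamma N^2$ choices per vertex for the three kinds. The expected number of such cycles is therefore at most $(3\Lambda\gamma^{1/3})^\ell$. For small $\gamma$, $G_n[Y]$ is a forest with probability at least $1-\delta/2$. The same count, with only the first kind, applies to the split vertices in $G$.

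Similarly, the expected number of paths on $\ell$ vertices in $G_n[Y]$, weighted by the product of the degrees of their ends, is at most $N(3\Lambda\gamma^{1/3})^\ell$. Write ${\rm vol}(C)=\sum_{v\in C}d_v$ for a component $C$ of $G_n[Y]$. Then $\E\sum_C{\rm vol}(C)^2=O(N)$, so w.h.p.\ this sum is at most $N\ln N$.

Now take each component $C$ that meets $S$. Restore all its vertices, color it properly with two colors, and delete its outside neighbors, which do not belong to $Y$. A marked vertex of $C$ has all its neighbors in $C$, so it sees one color. We again have a solution, and only removable vertices are deleted. By Cauchy--Schwarz their number is at most $|S|+(|S|N\ln N)^{1/2}\le N^{0.9}$.
\end{proof}

\subsection{Deletions proliferate}

A vertex must be deleted only if it sees all $q$ colors, whereas a merged block fails as soon as it sees two. Through (F3), this difference produces an exponent larger than one in the next lemma.

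\begin{lemma}\label{lem:grow}
For $t\ge0$ and $m\ge1$ with $t+m\le n$,
\begin{equation}
\E\big[X_t\,{\bf 1}\{X_{t+m}=X_t<\infty,\ G\text{ loopless}\}\big]\le2\cdot3^\Delta N\,m^{-1-1/\Delta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $E_v$ be the event that $G$ is loopless, $X_{t+m}=X_t<\infty$, and some optimum of $G_{t+m}$ deletes $v$. The left side is at most $\sum_v\PP(E_v)$. On $E_v$ the degree $j$ of $v$ satisfies $q\le j\le\Delta$, since a removable loopless vertex of smaller degree could be restored. So only the at most $N$ unsplit vertices of $G$ with such degrees contribute. Fix one of them.

Obtain $G'$ from $G_t$ by replacing $v$ with $j$ unmarked leaves. Let $Q$ consist of these leaves, those of blocks $t+1,\dots,t+m$, and the spare leaves. Define the \emph{rank} of a tuple of distinct leaves of $Q$ as the minimum, over the optima of $G'$, of the number of colors on their undeleted neighbors. If there is no optimum, let the rank be zero. Omitting one leaf lowers the rank by zero or one.

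On $E_v$ we have $X(G')=X_t-1$. For one inequality, take an optimum of $G_{t+m}$ that deletes $v$, undo the last $m$ mergers, and insert the leaves of $v$ with proper colors. This is possible because $v$ has no marked neighbor. For the other, an optimum of $G'$ gives a solution for $G_t$ once $v$ is also deleted. The optimum of $G'$ just constructed shows that each of the $m$ blocks has rank at most one. The leaves of $v$ have rank $q$, since otherwise we could reassemble $v$ with a missing color and get $X_t\le X(G')$.

The law of $G'$ is invariant under permutations of $Q$. To bound the probability of these rank conditions, we may therefore fix the rank function and draw the tuples uniformly from $Q$ without replacement: first the $m$ blocks, and last the $j$ leaves of $v$. Let $\beta_i|Q|^{j-1}$ be the number of ordered $(j-1)$-tuples of rank at least two among the leaves that remain after $i$ blocks. Then $1\ge\beta_0\ge\dots\ge\beta_m$. Given the first $i$ blocks, the next has rank at least two with probability at least $\beta_i$. If $E$ is the event that all $m$ blocks have rank at most one, it follows that
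\[
\PP(E,\ \beta_m>x)\le e^{-mx}\qquad(x\ge0).
\]

Omitting any one entry from a $j$-tuple of rank $q$ leaves rank at least $q-1\ge2$. By (F3), at most $\beta_m^{j/(j-1)}|Q|^j$ ordered $j$-tuples of rank $q$ remain after the blocks are drawn. Because of the spare leaves, at least $(|Q|/3)^j$ ordered $j$-tuples remain in all. With $r=1+1/\Delta\le j/(j-1)$ we obtain
\[
\PP(E_v)\le3^\Delta\,\E[\beta_m^r{\bf 1}_E]\le3^\Delta\int_0^\infty rx^{r-1}e^{-mx}\,dx\le2\cdot3^\Delta m^{-r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:whp}]
Let $\alpha=1/(3\Delta)$. Starting from $t=0$, lay out consecutive phases, one for each power of two $k=1,2,4,\dots$ with $k\le N^{0.9}$. Phase $k$ consists of $2k$ consecutive intervals of length $m_k=\lceil(N/k)^{1-\alpha}\rceil$. The total length is at most $4N\sum_k(k/N)^\alpha=o(N)$, so the phases end before time $n$.

Suppose that $G$ is loopless, $X_0\ge1$ and $X_n\le N^{0.9}$. Then some phase $k$ begins with $X\ge k$ and ends with $X<2k$. On at least $k$ of its intervals, $X$ is constant and at least $k$. By Lemma~\ref{lem:grow} and Markov's inequality, this has probability at most
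\[
\frac{2k\cdot2\cdot3^\Delta N\,m_k^{-1-3\alpha}}{k^2}\le4\cdot3^\Delta\Big(\frac kN\Big)^\alpha ,
\]
where we used $(1-\alpha)(1+3\alpha)\ge1+\alpha$. The sum over the phases is $o(1)$.

By Lemma~\ref{lem:few}, outside an event of probability $\delta+o(1)$, a loopless $G$ thus has $X_0=0$ and its split vertices induce a forest. It is then $q$-colorable. Since $\delta$ is arbitrary, the proposition follows.
\end{proof}

\section{The COL/UNCOL threshold in the high-$q$ limit}
\label{sec:threshold}

We can now prove the theorem. For an unmarked admissible sequence with $c\ge c^*+q^{-1/6}/2$, Lemma~\ref{lem:one}, Proposition~\ref{prop:first}(a) and (\ref{Sigma}) give
\begin{equation}\label{uncol}
\PP(G\text{ is $q$-colorable})\le\E Z\lesssim\exp(-Nq^{-7/6}/5).
\end{equation}
By (F1), the uniformly random simple graph with such a sequence is w.h.p.\ not $q$-colorable. In the same way, it is w.h.p.\ $q$-colorable if its sequence is as in Proposition~\ref{prop:whp}.

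\subsection{Regular random graphs}

For $|c-c^*|\le3$ the average in (\ref{adm}) is $1+o(1)$. We thus have colorability for the integers in $[c^*-q^{-1/6}-2,\,c^*-q^{-1/6}]$ and uncolorability for those in $[c^*+q^{-1/6},\,c^*+q^{-1/6}+2]$. Each interval contains integers of both parities, so (F4) covers all smaller and larger degrees $c\ge3$. Graphs of degree at most two are always $q$-colorable.

\subsection{Erd\H{o}s--R\'enyi random graphs}

By monotonicity it suffices to take $c=c^*\pm q^{-1/6}$. Given its degrees, the graph is uniformly distributed. As $N\to\infty$, its average degree tends to $c$ in probability. The average in (\ref{adm}) tends in probability to the corresponding expectation for a Poisson variable $d$ of mean $c$. The Poisson generating function gives
\[
\E e^{|d-c^*|/\sqrt{c^*}}\le\E e^{(d-c^*)/\sqrt{c^*}}+\E e^{-(d-c^*)/\sqrt{c^*}}=2\sqrt e+o(1)<4 .
\]
So w.h.p.\ the degree sequence satisfies the hypotheses of (\ref{uncol}) or of Proposition~\ref{prop:whp}, respectively. This proves the theorem.

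\section{Conclusion}
\label{sec:concl}

For large $q$, the COL/UNCOL transition of both ensembles lies within $q^{-1/6}$ of $2q\ln q-\ln q-1$. The constant $-1$ has a local origin. A vertex has a second available color with probability close to $1/q$, and then receives weight $1/2$. This lowers the exponent of the first moment by $1/(2q)$. Close pairs of colorings receive the same correction, $-3/(4q)+1/(4q)$, so the second moment works almost up to the point where the first moment vanishes.

We have not optimized the error term or computed $q_0$. The argument does not show that the threshold converges as $N\to\infty$ at fixed $q$, or that it equals the 1RSB value. Our weight sees only the neighbors of a vertex and corresponds to the survey $\eta=1/q$. It would be interesting to know whether weights that look further into the graph give the next terms of the expansion with similar effort.

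\appendix

\section{The weight of a pair at one vertex}

We prove Lemma~\ref{lem:star}. The law $p$ lives on a $(q-1)\times(q-1)$ grid, whose rows and columns we call \emph{lines}. For a list $\omega$ of cells put
\[
W(\omega)=\frac1{(1+\#\text{empty rows})(1+\#\text{empty columns})}.
\]
Then $F(p)=F_v(p)$ is the mean of $W$ over $j=d_v=(2+o(1))q\ln q$ independent cells of law $p$. Adding a cell $s$ to $\omega$ increases $W$ by an amount in $[0,1]$, and this amount is zero unless $s$ lies on an empty line. Let $p$ maximize $F(p)-q^{-1/2}D(p\|u)$. We must show that the maximum is $F(u)$.

\subsection{The maximizer is almost uniform}

Comparison with $u$ gives $q^{-1/2}D(p\|u)\le1-F(u)=O(1/q)$. By Pinsker's inequality, $\|p-u\|_1=o(1)$. Call a line \emph{light} if its $p$-mass is below $0.9/q$. The light lines then have total mass $o(1)$.

All entries of $p$ are positive, because $-x\ln x$ has infinite slope at zero. The Lagrange condition reads
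\[
p(s)=\lambda\exp\{q^{1/2}j\,h(s)\},\qquad h(s)=\E_p[W(\omega,s)-W(\omega)]\ge0,
\]
where $\omega$ has $j-1$ cells and $\lambda$ does not depend on $s$. If $s$ lies on no light line, then $h(s)\le2(1-0.9/q)^{j-1}=q^{-1.8+o(1)}$, so $p(s)=(1+o(1))\lambda$. These cells carry mass $1-o(1)$, whence $\lambda\ge(1-o(1))q^{-2}$. But $p(s)\ge\lambda$ for every $s$, so there are no light lines. Therefore $p(s)=(1+o(1))q^{-2}$ uniformly in $s$.

\subsection{Second-order expansion}

Put $\delta=p-u$ and $p_t=u+t\delta$ for $0\le t\le1$. By symmetry, the derivative of $F(p_t)$ vanishes at $t=0$. Since $\sum_s\delta(s)=0$, we can write
\[
\frac{d^2F(p_t)}{dt^2}=j(j-1)\sum_{s,s'}\delta(s)\delta(s')\,\Gamma(s,s'),\qquad
\Gamma(s,s')=\E_{p_t}\big[W(\omega,s,s')-W(\omega,s)-W(\omega,s')+W(\omega)\big],
\]
where $\omega$ now has $j-2$ cells. The bracket has absolute value at most one. It vanishes unless both $s$ and $s'$ lie on empty lines.

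A given line is empty with probability $q^{-2+o(1)}$, and two given distinct lines are both empty with probability $q^{-4+o(1)}$. For fixed $s$, we thus have $|\Gamma(s,s')|\le q^{-2+o(1)}$ for the fewer than $2q$ cells $s'$ sharing a line with $s$, and $|\Gamma(s,s')|\le q^{-4+o(1)}$ for the others. The absolute row sums of the symmetric matrix $\Gamma$, and hence its operator norm, are at most $q^{-1+o(1)}$. By Taylor's formula,
\[
F(p)-F(u)\le q^{1+o(1)}\|\delta\|_2^2,\qquad\text{while}\qquad D(p\|u)=\big(\tfrac12+o(1)\big)q^2\|\delta\|_2^2 .
\]
It follows that $F(p)-q^{-1/2}D(p\|u)\le F(u)$, as required.

\end{document}
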